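# A DAI-YUAN TYPE CONJUGATE GRADIENT METHOD FOR MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITHOUT UNIFORM SUFFICIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective Dai-Yuan type conjugate gradient method (in short, CGM) of Peng, Tan and Yao contains a constant $\mu>1$ that enforces sufficient descent. We replace this constant by positive numbers $\mu_k$ and consider objectives that are bounded below and have Lipschitz continuous gradients. With a componentwise Wolfe line search, whose steps always exist, we prove that the criticality measure has lower limit zero for every choice of $\{\mu_k\}$. With the standard Wolfe line search and nonincreasing $\{\mu_k\}$, we prove that the same conclusion holds on all such problems if and only if $\sum_k\max\{\mu_k-1,0\}/k=\infty$. In the latter setting we also determine the worst-case rate, up to a factor that depends only on the Wolfe parameters. The divergence condition is necessary already for two objectives, two variables and a bounded level set.

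*2020 Mathematics Subject Classification.* 90C29, 90C30, 65K05.

*Key words and phrases.* Multiobjective optimization, Dai-Yuan method, componentwise Wolfe line search, global convergence, worst-case rate.

## 1. Introduction

This paper is concerned with the multiobjective optimization problem (in short, MOP)
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^\top, \tag{1.1}$$
whose objectives $F_i$ are continuously differentiable. The CGMs that Lucambio Pérez and Prudente [7] introduced for (1.1) have the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=v(x_0),\qquad d_k=v(x_k)+\beta_kd_{k-1}\quad(k\ge1). \tag{1.2}$$
Here $v(x)$ is the steepest descent direction of Fliege and Svaiter [3], which vanishes exactly at Pareto critical points. We call a method *globally convergent* if it stops at such a point or satisfies $\liminf_k\|v(x_k)\|=0$.

For $m=1$, the Dai-Yuan (in short, DY) method is globally convergent under the standard Wolfe conditions when the objective is bounded below and has a Lipschitz gradient [2]. No sufficient descent condition is needed. For MOPs, the analysis in [7] required a reduced DY parameter and the strong Wolfe conditions. Extending a scalar method of Jiang and Jian [5], Peng, Tan and Yao [9] proposed
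$$\beta_k^{NMDY}=\frac{-\mathcal Q(x_k,v(x_k))}{\max\{\mathcal Q(x_k,d_{k-1})-\mathcal Q(x_{k-1},d_{k-1}),\ \mu|\mathcal Q(x_k,d_{k-1})|\}}, \tag{1.3}$$
where $\mathcal Q(x,d)=\max_i\langle\nabla F_i(x),d\rangle$ and $\mu>1$. The second entry of the maximum is a safeguard that gives sufficient descent with constant $1-1/\mu$. Their main result [9, Theorem 4.4] states global convergence under the standard Wolfe conditions, for a Lipschitz Jacobian and a bounded level set. The last step of its proof has a gap: the lower bound that is summed there is of order $k^{-2}$, so its sum does not diverge.

The statement is nevertheless true. It follows from [9, Lemmas 3.2 and 3.3] and a recent theorem of Lucambio Pérez and Prudente [8, Theorem 4.3], which is the closest result to ours that we know. That theorem needs no bounded level set, but its hypotheses imply sufficient descent with a fixed constant. The same paper shows that the unmodified vector DY method converges under the strong Wolfe conditions, which also force sufficient descent, and that it can fail under the standard ones [8, Theorem 6.1 and Example 7.3]. Two questions remain.

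(i) Is there a vector form of the standard Wolfe conditions under which, as in the scalar case, the method converges without any sufficient descent?

(ii) Under the usual vector form, exactly how much descent must the safeguard provide?

We answer both for objectives that are bounded below and have Lipschitz gradients, replacing $\mu$ in (1.3) by numbers $\mu_k>0$.

For (i), we test each objective against its own directional derivative in the line search. Theorem 4.5 then gives global convergence for *every* positive sequence $\{\mu_k\}$, with no upper bound on the slope at the accepted point. The main new tool is Lemma 4.4, which charges the growth of the search direction to the growth of the vector of all $m$ slopes.

For (ii), let $\{\mu_k\}$ be nonincreasing. Theorems 4.6 and 5.2 show that the worst-case value of $\min_{k\le K}\|v(x_k)\|^2/(L\Delta)$ is
$$\Big(1+\sum_{k=1}^K\frac{\max\{0,1-1/\mu_k\}}{k+1}\Big)^{-1},$$
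up to factors depending only on the Wolfe parameters. Here $L$ is the Lipschitz constant and $\Delta$ is the sum of the initial objective gaps. When the series converges, Theorem 5.3 gives a problem with a bounded level set on which $\|v(x_k)\|=1$ for all $k$. Thus $\mu_k=1+1/\log(k+2)$ guarantees global convergence, whereas $\mu_k=1+1/\log^2(k+2)$ does not. For constant $\mu>1$, our bound on the number of iterations needed to reach $\|v(x_k)\|<\varepsilon$ is exponential in $\varepsilon^{-2}$. Following the constants in the proof of [8, Theorem 4.3] gives a doubly exponential bound.

Section 2 collects notation and known facts. Section 3 describes the line searches and the algorithm. Section 4 proves the convergence theorems, Section 5 constructs the worst-case examples, and Section 6 contains conclusions.

## 2. Preliminaries

We write $\Xi_m=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$, the latter taken componentwise for vectors. All norms are Euclidean. The relation $u\preceq u'$ means $u_i\le u_i'$ for all $i$, and $\mathcal L(x_0)=\{x:F(x)\preceq F(x_0)\}$. The function
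$$\mathcal Q(x,d)=\max_{i\in\Xi_m}\langle\nabla F_i(x),d\rangle$$
is positively homogeneous and subadditive in $d$.

**Definition 2.1** ([3])**.** A vector $d$ is a *descent direction* at $x$ if $\mathcal Q(x,d)<0$. A point without descent directions is *Pareto critical*.

Let $v(x)$ be the minimizer of $d\mapsto\mathcal Q(x,d)+\frac12\|d\|^2$.

**Proposition 2.2** ([3])**.** *The map $v$ is continuous, and $v(x)=0$ if and only if $x$ is Pareto critical. Moreover, $-v(x)$ is the element of least norm in the convex hull of $\nabla F_1(x),\dots,\nabla F_m(x)$.*

Write $v(x)=-\sum_i\lambda_i\nabla F_i(x)$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The optimality condition for the element of least norm reads
$$\langle\nabla F_i(x),v(x)\rangle\le-\|v(x)\|^2\quad(i\in\Xi_m),\qquad\text{with equality if }\lambda_i>0. \tag{2.1}$$
In particular, $\mathcal Q(x,v(x))=-\|v(x)\|^2$.

Section 5 uses the extension theorem of Whitney and Glaeser.

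**Proposition 2.3** ([4, 11])**.** *Let $x_k\in\mathbb R^n$ be distinct points, and let $f_k\in\mathbb R$ and $\gamma_k\in\mathbb R^n$. Suppose that for some $M$ and all $k,l$,*
$$\|\gamma_k-\gamma_l\|\le M\|x_k-x_l\|,\qquad |f_l-f_k-\langle\gamma_k,x_l-x_k\rangle|\le M\|x_k-x_l\|^2. \tag{2.2}$$
*Then there is a function on $\mathbb R^n$ with Lipschitz continuous gradient that has value $f_k$ and gradient $\gamma_k$ at every $x_k$.*

## 3. A DY type conjugate gradient method with a variable safeguard for MOPs

Fix $0<\rho<\sigma<1$, and let $d$ be a descent direction at $x$. A step $\alpha>0$ satisfies the *standard Wolfe rule* of [7] if
$$F_i(x+\alpha d)\le F_i(x)+\rho\alpha\mathcal Q(x,d)\quad\text{for all }i\in\Xi_m, \tag{3.1}$$
$$\mathcal Q(x+\alpha d,d)\ge\sigma\mathcal Q(x,d). \tag{3.2}$$
We say that it satisfies the *componentwise Wolfe rule* if
$$F_i(x+\alpha d)\le F_i(x)+\rho\alpha\langle\nabla F_i(x),d\rangle\quad\text{for all }i\in\Xi_m, \tag{3.3}$$
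$$\langle\nabla F_i(x+\alpha d),d\rangle\ge\sigma\langle\nabla F_i(x),d\rangle\quad\text{for at least one }i\in\Xi_m. \tag{3.4}$$
Condition (3.3) is the Armijo condition of [3], and (3.4) is the scalar curvature condition for one objective. For $m=1$ the two rules coincide.

**Algorithm 1**

*Step 0.* Choose $x_0\in\mathbb R^n$, positive numbers $\mu_1,\mu_2,\dots$, and one of the two Wolfe rules. Set $k=0$.

*Step 1.* Compute $v_k=v(x_k)$. If $v_k=0$, stop.

*Step 2.* If $k=0$, put $d_0=v_0$. Otherwise put $d_k=v_k+\beta_kd_{k-1}$, where $\beta_k$ is given by (1.3) with $\mu=\mu_k$.

*Step 3.* Find $\alpha_k>0$ satisfying the chosen rule at $x_k$ along $d_k$.

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

We use the notation
$$q_k=-\mathcal Q(x_k,d_k),\qquad c_0=1,\qquad c_k=(1-1/\mu_k)_+\quad(k\ge1).$$

**Remark 3.1.** (i) With the standard rule and $\mu_k\equiv\mu>1$, Algorithm 1 is the method of [9].

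(ii) Condition (3.3) implies (3.1). Condition (3.2) implies (3.4), by taking an index that attains $\mathcal Q(x+\alpha d,d)$. Hence (3.1) and (3.4) hold under both rules.

(iii) If $\mu_k\le\min\{1,(1-\sigma)/\sigma\}$ and $\alpha_{k-1}$ satisfies (3.2), then the first entry attains the maximum in (1.3). In that case $\beta_k$ is the unmodified DY parameter.

(iv) In Sections 3 and 4 we assume that $v_k\ne0$ for all $k$. The bounds for a finite $K$ use only iterations $0,\dots,K$, so they also apply to runs that stop later.

The next lemma extends [9, Lemmas 3.2 and 3.3] to all $\mu_k>0$.

**Lemma 3.2.** *For all $k\ge0$ we have $q_k>0$ and $q_k\ge c_k\|v_k\|^2$. For all $k\ge1$ we have $0<\beta_k\le q_k/q_{k-1}$.*

*Proof.* First, $q_0=\|v_0\|^2$. Suppose that $q_{k-1}>0$, and put $P=\mathcal Q(x_k,d_{k-1})$ and $N=\max\{P+q_{k-1},\mu_k|P|\}$. Then $N>0$ and $\beta_k=\|v_k\|^2/N>0$. By subadditivity,
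$$q_k\ge\|v_k\|^2-\beta_kP=\beta_k(N-P)\ge\beta_kq_{k-1}>0.$$
Since $\beta_kP\le\|v_k\|^2/\mu_k$, the first inequality also gives $q_k\ge(1-1/\mu_k)\|v_k\|^2$. □

**Lemma 3.3.** *Let $F$ be bounded below on $\mathcal L(x_0)$, and let $d$ be a descent direction at $x\in\mathcal L(x_0)$. Then each of the two rules is satisfied on a nonempty open interval of steps.*

*Proof.* For the standard rule this is [8, Proposition 2.3]. For the componentwise rule, put
$$\varphi_i(\alpha)=F_i(x+\alpha d)-F_i(x)-\rho\alpha\langle\nabla F_i(x),d\rangle .$$
All $\varphi_i$ are negative for small $\alpha>0$. If they all stayed negative, the ray would lie in $\mathcal L(x_0)$ and $F_1$ would be unbounded below on it. So there is a least $\bar\alpha>0$ at which some $\varphi_i$ vanishes. For this $i$ we have $\varphi_i'(\bar\alpha)\ge0$, and therefore
$$\langle\nabla F_i(x+\bar\alpha d),d\rangle\ge\rho\langle\nabla F_i(x),d\rangle>\sigma\langle\nabla F_i(x),d\rangle.$$
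Thus (3.3) and (3.4) hold for all $\alpha<\bar\alpha$ close to $\bar\alpha$. □

## 4. Convergence analysis

The following conditions are assumed throughout this section. Unlike in [9], the level set may be unbounded.

**Condition A1.** Each $F_i$ is bounded below on $\mathcal L(x_0)$.

**Condition A2.** Each $\nabla F_i$ is Lipschitz continuous with constant $L>0$ on a convex set containing $\mathcal L(x_0)$.

Put
$$\Delta=\sum_{i=1}^m\Big(F_i(x_0)-\inf_{\mathcal L(x_0)}F_i\Big),\qquad D_k=\sum_{i=1}^m\big(F_i(x_k)-F_i(x_{k+1})\big),\qquad\omega=\frac{\rho(1-\sigma)}L.$$
By (3.1), the iterates lie in $\mathcal L(x_0)$, every summand of $D_k$ is positive, and $\sum_kD_k\le\Delta$.

As in [2], we normalize the directions by $q_k$. Let
$$w_k=\frac{d_k}{q_k},\quad t_k=\|w_k\|,\quad\tau_k=\alpha_kq_k,\quad r_k=\frac{\|v_k\|^2}{q_k},\quad\ell_k=\Big(\log\frac{t_{k+1}^2}{t_k^2}\Big)_+ .$$
By Lemma 3.2, $\theta_{k}=\beta_{k+1}q_k/q_{k+1}$ lies in $(0,1]$, and
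$$x_{k+1}=x_k+\tau_kw_k,\qquad w_{k+1}=\theta_kw_k+\frac{v_{k+1}}{q_{k+1}},\qquad\mathcal Q(x_k,w_k)=-1. \tag{4.1}$$

**Lemma 4.1.** *Under either rule, for all $k\ge0$,*
$$\rho\tau_k\le D_k,\qquad L\tau_kt_k^2\ge1-\sigma, \tag{4.2}$$
$$r_{k+1}\le1+\theta_k\mathcal Q(x_{k+1},w_k)\le\frac{L\tau_kt_k^2}{1-\sigma}. \tag{4.3}$$

*Proof.* The first inequality follows from (3.1). For the index $i$ in (3.4),
$$L\tau_kt_k^2\ge\langle\nabla F_i(x_{k+1})-\nabla F_i(x_k),w_k\rangle\ge-(1-\sigma)\langle\nabla F_i(x_k),w_k\rangle\ge1-\sigma.$$
By (4.1) and subadditivity, $-1\le\theta_k\mathcal Q(x_{k+1},w_k)-r_{k+1}$, which is the left half of (4.3). Condition A2 gives $\mathcal Q(x_{k+1},w_k)\le-1+L\tau_kt_k^2$. So the middle term of (4.3) is at most $\max\{1,L\tau_kt_k^2\}$, and (4.2) completes the proof. □

The usual Zoutendijk argument forces $t_k$ to grow.

**Lemma 4.2.** *Let $0<\varepsilon\le\|v_0\|$ and $\Gamma=\Delta/(\omega\varepsilon^2)$. Under either rule, $\Gamma\ge1$ and*
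$$\sum_{k=0}^{j-1}\ell_k\ge\log(j+1)-\log\Gamma\qquad(j\ge0). \tag{4.4}$$

*Proof.* By (4.2), $t_k^{-2}\le D_k/\omega$. Let $S$ be the sum in (4.4). Since $t_0=1/\|v_0\|$, we have $t_k^2\le\varepsilon^{-2}e^S$ for $k\le j$. Hence
$$(j+1)\varepsilon^2e^{-S}\le\sum_{k=0}^jt_k^{-2}\le\Delta/\omega,$$
which is (4.4). The case $j=0$ gives $\Gamma\ge1$. □

We now give two upper bounds for this growth. The first combines the cross-term estimate of [8, Lemma 4.2], whose short proof we repeat, with (4.3). The latter allows the square term to be charged to $D_k$ as well.

**Lemma 4.3.** *Under either rule, $q_{k+1}\ell_k\le3D_k/\omega$ for all $k\ge0$.*

*Proof.* Condition A2 gives
$$F_i(x_k)\ge F_i(x_{k+1})-\tau_k\langle\nabla F_i(x_{k+1}),w_k\rangle-\tfrac L2\tau_k^2t_k^2 .$$
We take the convex combination that represents $-v_{k+1}$ and use (4.2) to get
$$\langle v_{k+1},w_k\rangle\le\frac{D_k}{\tau_k}+\frac L2\tau_kt_k^2\le\Big(\rho+\frac{1-\sigma}2\Big)\frac{D_kt_k^2}{\omega}.$$
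By (4.2) and (4.3), $r_{k+1}\le D_kt_k^2/\omega$. Since $2+2\rho-\sigma<3$, we obtain
$$t_{k+1}^2=\theta_k^2t_k^2+\frac{2\theta_k\langle v_{k+1},w_k\rangle+r_{k+1}}{q_{k+1}}\le t_k^2\Big(1+\frac{3D_k}{\omega q_{k+1}}\Big).$$
The claim follows from $\log(1+a)\le a$. □

The second bound does not involve $q_{k+1}$. Define the vector of slopes $b_k\in\mathbb R^m$ by
$$b_{k,i}=-\langle\nabla F_i(x_k),w_k\rangle/t_k>0 .$$
Under the componentwise rule, summing (3.3) over $i$ gives
$$\rho\tau_kt_k\sum_{i=1}^mb_{k,i}\le D_k. \tag{4.5}$$

**Lemma 4.4.** *Let the componentwise rule be used, and let $0<\varepsilon\le\|v_{k+1}\|$. Then*
$$t_{k+1}^2\big(\varepsilon^2-\|b_{k+1}\|^2\big)\le\theta_k^2t_k^2\big(\varepsilon^2-\|b_k\|^2+2D_k/\omega\big), \tag{4.6}$$
$$\min\{\|b_{k+1}\|^2,\varepsilon^2\}\ge\min\{\|b_k\|^2,\varepsilon^2\}-2D_k/\omega. \tag{4.7}$$

*Proof.* Put $y_i=-\langle\nabla F_i(x_{k+1}),w_k\rangle/t_k$. Then $y_i\ge b_{k,i}-L\tau_kt_k$. For $a,b\ge0$ we have $(b-a)_+^2\ge b^2-2ab$. Together with (4.5), this yields
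$$\|y_+\|^2\ge\|b_k\|^2-2L\tau_kt_k\sum_ib_{k,i}\ge\|b_k\|^2-2D_k/\omega. \tag{4.8}$$

Write $v_{k+1}=-\sum_i\lambda_i\nabla F_i(x_{k+1})$ as in (2.1), and put $Y_i=\theta_kt_ky_i$ and $B_i=t_{k+1}b_{k+1,i}$. By (4.1) and (2.1),
$$B_i\ge Y_i+r_{k+1},\qquad\text{with equality if }\lambda_i>0.$$
Since $B_i>0$, it follows that $B_i\ge(Y_i)_+$ for every $i$. Also $\langle v_{k+1},\theta_kw_k\rangle=\sum_i\lambda_iY_i$. Expanding $\|w_{k+1}\|^2$, we find
$$\begin{aligned}\|v_{k+1}\|^2\big(t_{k+1}^2-\theta_k^2t_k^2\big)&=2r_{k+1}\sum_i\lambda_iY_i+r_{k+1}^2\\&=\sum_i\lambda_i(B_i^2-Y_i^2)\le\sum_i\big(B_i^2-(Y_i)_+^2\big).\end{aligned}$$
The last sum is nonnegative, so the inequality remains true with $\varepsilon^2$ in place of $\|v_{k+1}\|^2$. After rearranging,
$$t_{k+1}^2\big(\varepsilon^2-\|b_{k+1}\|^2\big)\le\theta_k^2t_k^2\big(\varepsilon^2-\|y_+\|^2\big). \tag{4.9}$$
Now (4.8) and (4.9) give (4.6).

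Inequality (4.7) is clear if $\|b_{k+1}\|\ge\varepsilon$. Otherwise $\|b_{k+1}\|\ge\|y_+\|$. Indeed, this follows from $B_i\ge(Y_i)_+$ when $t_{k+1}\le\theta_kt_k$, and from (4.9) when $t_{k+1}>\theta_kt_k$. Then (4.8) gives (4.7). □

We can now answer question (i).

**Theorem 4.5.** *Suppose that Conditions A1 and A2 hold and that Algorithm 1 uses the componentwise Wolfe rule. Then, for every positive sequence $\{\mu_k\}$,*
$$\liminf_{k\to\infty}\|v(x_k)\|=0 .$$
*Moreover, if $\|v(x_k)\|\ge\varepsilon>0$ and $\|\nabla F_i(x_k)\|\le G$ for all $k\le K$ and $i\in\Xi_m$, then*
$$\log(K+1)\le\frac{35\,L\Delta}{\rho(1-\sigma)\varepsilon^2}\,\log\frac{3G}\varepsilon. \tag{4.10}$$

*Proof.* Suppose that $\|v_k\|\ge\varepsilon>0$ for $k\le K$. Let $\Gamma$ be as in Lemma 4.2, and put
$$\zeta_k=\min\{1,\|b_k\|^2/\varepsilon^2\},\qquad\eta_k=D_k/(\omega\varepsilon^2).$$
Then $\sum_k\eta_k\le\Gamma$, and (4.7) gives $\zeta_k-\zeta_{k+1}\le2\eta_k$ for $k<K$. Hence
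$$\sum_{k<K}(\zeta_{k+1}-\zeta_k)_+=\zeta_K-\zeta_0+\sum_{k<K}(\zeta_k-\zeta_{k+1})_+\le1+2\Gamma\le3\Gamma. \tag{4.11}$$
By (4.1), we also have
$$t_{k+1}\le t_k+r_{k+1}/\varepsilon\qquad(k<K). \tag{4.12}$$
We divide the indices $k<K$ into three cases.

Case 1: $\zeta_k\ge1/4$. Then $\sum_ib_{k,i}\ge\varepsilon/2$, so (4.5) gives $\tau_kt_k\le2D_k/(\rho\varepsilon)$. By (4.3) and (4.12), $t_{k+1}\le(1+2\eta_k)t_k$. Thus $\ell_k\le4\eta_k$.

Case 2: $\zeta_k<1/4$ and $\zeta_{k+1}\le1/2$. Both brackets in (4.6) are positive, so
$$\frac{t_{k+1}^2}{t_k^2}\le\frac{1-\zeta_k+2\eta_k}{1-\zeta_{k+1}}\le1+2(\zeta_{k+1}-\zeta_k)_++4\eta_k.$$
Thus $\ell_k\le2(\zeta_{k+1}-\zeta_k)_++4\eta_k$.

Case 3: $\zeta_k<1/4$ and $\zeta_{k+1}>1/2$. By (4.11), there are at most $12\Gamma$ such indices.

Again by (4.11), the sum of $\ell_k$ over Cases 1 and 2 is at most $10\Gamma$.

If $\liminf_k\|v_k\|>0$, these estimates hold with $\varepsilon=\inf_k\|v_k\|>0$ for every $K$. Case 3 then occurs only finitely often, so $\sum_{k\ge0}\ell_k<\infty$. This contradicts (4.4) and proves the first assertion.

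For the second, note that $\varepsilon\le G$ and $1=-\mathcal Q(x_k,w_k)\le Gt_k$. By (4.3), $r_{k+1}\le1+Gt_k\le2Gt_k$. So (4.12) gives $\ell_k\le2\log(3G/\varepsilon)$ for all $k<K$. Using this in Case 3, we obtain from (4.4)
$$\log(K+1)\le\log\Gamma+10\Gamma+24\Gamma\log(3G/\varepsilon)\le35\Gamma\log(3G/\varepsilon).\qquad\square$$

For question (ii), define
$$\bar c_k=\min_{0\le j\le k}c_j,\qquad H_K=\sum_{k=0}^K\frac{\bar c_k}{k+1}\ge1 .$$

**Theorem 4.6.** *Suppose that Conditions A1 and A2 hold. Under either Wolfe rule, Algorithm 1 satisfies*
$$\min_{0\le k\le K}\|v(x_k)\|^2\le\frac{4L\Delta}{\rho(1-\sigma)H_K}\qquad(K\ge0). \tag{4.13}$$
*In particular, it is globally convergent if $H_K\to\infty$.*

*Proof.* Let $\varepsilon=\min_{k\le K}\|v_k\|$, and let $\Gamma$ be as in Lemma 4.2. Lemma 3.2 gives $q_k\ge\bar c_k\varepsilon^2$ for $k\le K$. So Lemma 4.3 yields
$$\sum_{k=1}^K\bar c_k\ell_{k-1}\le3\Gamma .$$
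By (4.4), every partial sum of the numbers $\ell_{k-1}-\log(1+1/k)$, $k\ge1$, is at least $-\log\Gamma$. The weights $\bar c_k$ are nonincreasing and lie in $[0,1]$, so summation by parts gives
$$\sum_{k=1}^K\bar c_k\big(\ell_{k-1}-\log(1+1/k)\big)\ge-\log\Gamma .$$
Since $\log(1+1/k)\ge1/(k+1)$, we conclude that $H_K\le1+3\Gamma+\log\Gamma\le4\Gamma$. This is (4.13). □

**Remark 4.7.** (i) For $\mu_k\equiv\mu>1$ we have $H_K\ge(1-1/\mu)\log(K+2)$, so Theorem 4.6 contains [9, Theorem 4.4].

(ii) Formula (1.3) was used only through Lemma 3.2. Both theorems therefore hold, under the respective rules, for every method (1.2) with $q_k>0$ and $0<\beta_k\le q_k/q_{k-1}$, if one takes $c_k=\min\{1,q_k/\|v_k\|^2\}$.

(iii) By Remark 3.1(iii), Theorem 4.5 applies to every run of the unmodified vector DY method whose steps satisfy (3.2) and (3.3). For $m=1$ this is the theorem of Dai and Yuan [2]. For $m\ge2$ we do not claim that such steps always exist, which is why we use (3.4) and keep $\mu_k>0$.

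## 5. Worst-case examples

In this section $n=m=2$, the standard Wolfe rule is used with arbitrary $0<\rho<\sigma<1$, and $\{\mu_k\}$ is positive and nonincreasing. Thus $\bar c_k=c_k$.

We first prescribe the iterates and then interpolate the objectives. This is a classical technique for counterexamples [10] and for complexity lower bounds [1]. A trajectory that accumulates on a circle, as ours does in Theorem 5.3, appears for the DFP method in [6].

**Lemma 5.1.** *Let $F:\mathbb R^2\to\mathbb R^2$ be continuously differentiable. Let $x_k,w_k\in\mathbb R^2$, $r_k\ge1$ and $\tau_k>0$ be finite or infinite sequences, with $w_{-1}=0$ and $r_0=1$. Put $g_k=\nabla F_1(x_k)$ and $p_k=-\nabla F_2(x_k)$. Suppose that $p_k\neq0$ and*

(a) $\langle g_k,p_k\rangle=-\|p_k\|^2$, $\ \langle g_k,w_{k-1}\rangle=r_k-1$, $\ \langle p_k,w_{k-1}\rangle\ge0$;

(b) $w_k=w_{k-1}+r_kp_k/\|p_k\|^2$ *and* $c_kr_k\le1$;

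(c) $x_{k+1}=x_k+\tau_kw_k$ *and* $F_i(x_k)-F_i(x_{k+1})\ge\rho\tau_k$ *for* $i=1,2$, *whenever $x_{k+1}$ is defined.*

*Then the $x_k$ are iterates of Algorithm 1 with the standard Wolfe rule, and $v(x_k)=p_k$.*

*Proof.* Since $g_k+p_k$ is orthogonal to $p_k$, the point $-p_k$ has least norm on the segment $[-p_k,g_k]$. So $v(x_k)=p_k$. Conditions (a) and (b) give
$$\mathcal Q(x_k,w_{k-1})=r_k-1\ge0,\qquad\mathcal Q(x_k,w_k)=-1.$$
With (c), these show that the step from $x_k$ to $x_{k+1}$ satisfies (3.1) and (3.2) along any positive multiple of $w_k$.

It remains to show that $d_k=\|p_k\|^2w_k/r_k$. This holds for $k=0$. If it holds for $k-1$, then $d_{k-1}=q_{k-1}w_{k-1}$. The denominator in (1.3) is then $q_{k-1}\max\{r_k,\mu_k(r_k-1)\}$, which equals $q_{k-1}r_k$ because $c_kr_k\le1$. Hence
$$d_k=p_k+\|p_k\|^2w_{k-1}/r_k=\|p_k\|^2w_k/r_k.\qquad\square$$

The first example matches (4.13) up to a factor depending only on $\rho$ and $\sigma$.

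**Theorem 5.2.** *There is an absolute constant $C$ with the following property. For every nonincreasing positive sequence $\{\mu_k\}$ and every $K\ge0$, there are a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ and a run of Algorithm 1 with the standard Wolfe rule such that Conditions A1 and A2 hold, $\mathcal L(x_0)$ is bounded, and*
$$\min_{0\le k\le K}\|v(x_k)\|^2\ge\frac{L\Delta}{C(1+\rho H_K)} .$$

*Proof.* Put $r_k=\min\{k+1,1/c_k\}$, with $1/0=\infty$. This sequence is nondecreasing and $r_0=1$. Starting from $w_{-1}=0$, define $w_k=(a_k,z_k)$ as follows. Choose $s_k\in\{-1,1\}$ with $s_kz_{k-1}\le0$, and set
$$p_k=(1,s_k),\qquad w_k=w_{k-1}+\tfrac12r_kp_k .$$
Then $a_k=\frac12\sum_{j\le k}r_j\ge|z_k|$ and $\langle p_k,w_{k-1}\rangle=a_{k-1}-|z_{k-1}|\ge0$. Let $g_0=-p_0$ and, for $k\ge1$,
$$g_k=-p_k+\xi_k(1,-s_k),\qquad\xi_k=\frac{r_k-1+a_{k-1}-|z_{k-1}|}{a_{k-1}+|z_{k-1}|}.$$
These vectors satisfy (a) and (b). Since $r_k-1\le k\le2a_{k-1}$, we have $0\le\xi_k\le3$, and so $\|g_k\|\le5$. Put $\tau_k=1/a_k\le2$, $x_0=0$ and $x_{k+1}=x_k+\tau_kw_k$. The first coordinate of $x_k$ is then $k$.

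Fix three $C^\infty$ functions:

- $h:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$;
- $\chi:\mathbb R^2\to[0,1]$, equal to $1$ near $0$ and supported in $\{\|x\|<\frac12\}$;
- $U:\mathbb R^2\to[0,\infty)$, equal to $0$ for $\|x\|\le1$ and to $\|x\|^2$ for $\|x\|\ge2$.

Take $R>\max_{k\le K+1}\|x_k\|$, write $x^{(1)}$ for the first coordinate of $x$, and define
$$F_1(x)=-\rho\sum_{k=0}^K\tau_kh(x^{(1)}-k)+\sum_{k=0}^{K+1}\chi(x-x_k)\langle g_k,x-x_k\rangle+R^2U(x/R).$$
Define $F_2$ in the same way with $-p_k$ in place of $g_k$. Lemma 5.1 applies to $x_0,\dots,x_{K+1}$, so $\|v(x_k)\|^2=2$ at these points.

Both objectives are coercive. Within each sum, the Hessians of the terms have disjoint supports, so $L$ can be taken to be an absolute constant. Also $F_i(x_0)=0$ and $F_i\ge-3-\rho\sum_{k\le K}\tau_k$. For $j=\lfloor k/2\rfloor$, monotonicity of $\{r_k\}$ gives $a_k\ge(j+1)r_j/2$. Hence
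$$\sum_{k=0}^K\tau_k\le4\sum_{j=0}^K\frac1{(j+1)r_j}\le4\sum_{j=0}^K\Big(\frac{c_j}{j+1}+\frac1{(j+1)^2}\Big)\le4H_K+7.$$
Therefore $\Delta\le20+8\rho H_K$, and the theorem follows. □

The problem in Theorem 5.2 depends on $K$, and its level set grows with $K$. When $\{H_K\}$ is bounded, a single problem defeats the algorithm for all time, even under the hypotheses of [9]. For the unmodified DY method, a smooth example of such a failure is [8, Example 7.3]. Our example must in addition respect a prescribed safeguard, which may vanish very slowly.

**Theorem 5.3.** *Let $\{\mu_k\}$ be positive and nonincreasing, with $\sum_kc_k/(k+1)<\infty$. Then there are coercive functions $F_1,F_2:\mathbb R^2\to\mathbb R$ with Lipschitz continuous gradients and a run of Algorithm 1 with the standard Wolfe rule such that $\|v(x_k)\|=1$ for all $k\ge0$.*

*Proof.* The constants implied by $O(\cdot)$, $\gtrsim$ and $\asymp$ below are absolute.

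*Step 1: turning angles.* Since $\{c_k\}$ is nonincreasing, $\sum_jc_{2^j}<\infty$. Put $\delta_0=1$ and $\delta_j=\max\{c_{2^j},\delta_{j-1}/2\}$. Then
$$\delta_{j-1}/2\le\delta_j\le\delta_{j-1},\qquad\delta_j\ge2^{-j},\qquad\sum_j\delta_j<\infty,$$
the last because $\delta_j\le c_{2^j}+\delta_{j-1}/2$. Let $\psi_j=2\pi/2^j$ and $R_j=1/(8\delta_j\psi_j)$, so that $2\le R_{j+1}/R_j\le4$. Fix an integer $J\ge3$ large enough for the finitely many requirements below.

Put $t_0=r_0=1$, and for $k\ge1$ define
$$\phi_k=\begin{cases}\arctan(1/t_{k-1}),&t_{k-1}<R_J,\\ \psi_j,&R_j\le t_{k-1}<R_{j+1},\ j\ge J,\end{cases}\qquad t_k=\frac{t_{k-1}}{\cos\phi_k},\qquad r_k=t_{k-1}\tan\phi_k.$$
Let $k_1$ be the first index with $t_{k_1-1}\ge R_J$. For $k<k_1$ we have $r_k=1$ and $t_k=\sqrt{k+1}$. Thus $k_1\ge R_J^2\ge2^J$ for large $J$.

The indices $k\ge k_1$ split into consecutive stages $I_j=\{k:R_j\le t_{k-1}<R_{j+1}\}$, $j\ge J$. Since $t_k/t_{k-1}\le\sqrt2$ for all $k$, stage $j$ begins with $t_{k-1}<\sqrt2R_j$. Each of its steps increases $\log t_k$ by $-\log\cos\psi_j\asymp\psi_j^2$. Hence
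$$|I_j|\asymp\psi_j^{-2}\asymp4^j,\qquad1/t_{k-1}\asymp\delta_j\psi_j\quad(k\in I_j). \tag{5.1}$$
For large $J$ we have $|I_j|\ge2^{j+1}$ for all $j\ge J$. So every $k\in I_j$ satisfies $k\ge2^j$, and thus $c_k\le\delta_j$. From $\psi_j\le\tan\psi_j\le2\psi_j$ we get $1/(8\delta_j)\le r_k\le1/\delta_j$ on $I_j$. Taking $\delta_J\le1/8$, we have $r_k\ge1$ and $c_kr_k\le1$ for all $k$.

*Step 2: directions and gradients.* Define $\vartheta_k$, $k\ge0$, by $\vartheta_k-\vartheta_{k-1}=\phi_k$ and $\vartheta_{k_1-1}=0$. Let
$$\nu_k=(\cos\vartheta_k,\sin\vartheta_k),\qquad u_k=(-\sin\vartheta_k,\cos\vartheta_k),\qquad w_k=t_ku_k.$$
Put $p_0=u_0$, $g_0=-u_0$ and, for $k\ge1$,
$$p_k=-\nu_{k-1},\qquad g_k=\nu_{k-1}+(\tan\phi_k-1/t_{k-1})u_{k-1}.$$
Since $u_k=\cos\phi_k\,u_{k-1}-\sin\phi_k\,\nu_{k-1}$, conditions (a) and (b) of Lemma 5.1 hold, and $\|p_k\|=1$.

*Step 3: points and values.* For $k\ge k_1$ put
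$$f_k=1+2\sum_{l\ge k}\frac{\sin\phi_l}{t_{l-1}},\qquad a_k=f_k\tan\frac{\phi_k}2-\frac2{t_{k-1}},\qquad x_k=f_k\nu_{k-1}+a_ku_{k-1}.$$
By (5.1), stage $j$ contributes an amount $\asymp\delta_j$ to the series. So the series converges, and $1\le f_k\le\|x_k\|\le2$ for large $J$. The identities $\sin\phi\tan\frac\phi2=1-\cos\phi$ and $(1+\cos\phi)\tan\frac\phi2=\sin\phi$ give
$$\langle x_k,\nu_k\rangle=f_{k+1},\qquad\langle x_k,u_k\rangle=-f_k\tan\frac{\phi_k}2-\frac2{t_k}.$$
Consequently $x_{k+1}=x_k+\tau_kw_k$, where
$$0<\tau_k=\frac1{t_k}\Big(f_k\tan\frac{\phi_k}2+f_{k+1}\tan\frac{\phi_{k+1}}2\Big)\le\frac{2\tan\phi_k}{t_k}=f_k-f_{k+1}. \tag{5.2}$$
Moreover, $a_k$ is constant on each stage, because $\phi_{k+1}=\phi_k$ implies
$$a_k-a_{k+1}=\frac2{t_{k-1}}\Big(\sin\phi_k\tan\frac{\phi_k}2-1+\cos\phi_k\Big)=0.$$

For $k=k_1-1,\dots,0$, put $x_k=x_{k+1}-\tau_kw_k$ and $f_k=f_{k+1}+\tau_k$, with $\tau_k>0$ so large that $\|x_k\|\ge\|x_{k+1}\|+2$.

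*Step 4: interpolation.* We verify (2.2) for each of the sequences $\gamma_k=g_k$ and $\gamma_k=-p_k$. All data are bounded, and each $x_k$ with $k<k_1$ is at distance at least $1$ from all other points. It therefore suffices to treat $k,l\ge k_1$. For $k\in I_j$, (5.1) gives
$$f_k=\|x_k\|+O(\psi_j^2),\qquad\gamma_k=\frac{x_k}{\|x_k\|}+O(\psi_j),\qquad\arg x_k=\vartheta_{k-1}+\frac{\psi_j}2+O(\delta_j\psi_j), \tag{5.3}$$
and $\vartheta_{k-1}$ is an integer multiple of $\psi_j$. Let $k\in I_j$ and $l\in I_{j'}$, with $k<l$.

Case 1: $j'\ge j+2$. The whole stage $j+1$ lies between $k$ and $l$, so $f_k-f_l\gtrsim\delta_{j+1}\gtrsim\psi_j$. By (5.3), $\|x_k-x_l\|\gtrsim\psi_j$ for large $J$.

Case 2: $j'=j+1$, or $j'=j$ and $\nu_{k-1}\ne\nu_{l-1}$. The angles $\vartheta_{k-1}+\psi_j/2$ and $\vartheta_{l-1}+\psi_{j'}/2$ are multiples of $\psi_j/4$ that differ modulo $2\pi$. Indeed, when $j'=j+1$ the first is an even multiple and the second is an odd one. Since both points have norm at least $1$, (5.3) again gives $\|x_k-x_l\|\gtrsim\psi_j$ for large $J$.

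Near the annulus $1\le\|x\|\le2$, the norm agrees with a function whose gradient is Lipschitz on $\mathbb R^2$. Its values and gradients there satisfy inequalities of the form (2.2). In Cases 1 and 2, the errors in (5.3) at both points are $O(\|x_k-x_l\|^2)$ for the values and $O(\|x_k-x_l\|)$ for the gradients. Hence (2.2) holds for these pairs, in both orders, with a uniform constant.

Case 3: $j'=j$ and $\nu_{k-1}=\nu_{l-1}$. Since $a_k=a_l$, we have $x_k-x_l=(f_k-f_l)\nu_{k-1}\ne0$. As $\langle\gamma_k,\nu_{k-1}\rangle=\langle\gamma_l,\nu_{k-1}\rangle=1$, the second expression in (2.2) vanishes in both orders. Finally, $p_k=p_l$, and $a_k=a_l$ gives
$$\|g_k-g_l\|=\frac1{t_{k-1}}-\frac1{t_{l-1}}=\frac{f_k-f_l}2\tan\frac{\psi_j}2\le\|x_k-x_l\|.$$

Thus the points are distinct and (2.2) holds. Proposition 2.3 provides $F_1$ and $F_2$ with Lipschitz gradients such that $F_i(x_k)=f_k$, $\nabla F_1(x_k)=g_k$ and $\nabla F_2(x_k)=-p_k$. With $\chi$ and $U$ as in the preceding proof, replace $F_i(x)$ by $\chi(x/R)F_i(x)+R^2U(x/R)$. For large $R$ this leaves the data unchanged, keeps the gradients Lipschitz, and makes both functions coercive. Condition (c) holds by (5.2) and by the choice of $f_k$ for $k<k_1$. Lemma 5.1 completes the proof. □

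This settles question (ii).

**Corollary 5.4.** *Let $\{\mu_k\}$ be positive and nonincreasing. Algorithm 1 with the standard Wolfe rule is globally convergent, for all admissible steps and all problems satisfying Conditions A1 and A2, if and only if*
$$\sum_{k=1}^\infty\frac{(\mu_k-1)_+}{k}=\infty .$$
*The equivalence remains true if only problems with $n=m=2$ and bounded level sets are considered.*

*Proof.* For $k\ge1$ we have $(\mu_k-1)_+/\mu_1\le c_k\le(\mu_k-1)_+$. So the series diverges exactly when $H_K\to\infty$. Apply Theorems 4.6 and 5.3. □

## 6. Conclusions

For objectives that are bounded below and have Lipschitz gradients, the need for sufficient descent in the method of [9] depends on how the Wolfe conditions are extended to several objectives. With the componentwise rule, every positive safeguard gives global convergence. With the standard rule and a nonincreasing safeguard, global convergence is equivalent to $\sum_k(\mu_k-1)_+/k=\infty$, and the worst-case value of $\min_{k\le K}\|v(x_k)\|^2$ has order $L\Delta/H_K$.

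Our examples use nonconvex objectives, and we do not know whether convexity changes the threshold. We have also not shown that the bound (4.10) is sharp.

## References

[1] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim. **20** (2010), 2833–2852.

[2] Y. H. Dai and Y. X. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. **10** (1999), 177–182.

[3] J. Fliege and B. F. Svaiter, *Steepest descent methods for multicriteria optimization*, Math. Methods Oper. Res. **51** (2000), 479–494.

[4] G. Glaeser, *Étude de quelques algèbres tayloriennes*, J. Analyse Math. **6** (1958), 1–124.

[5] X. Z. Jiang and J. B. Jian, *A sufficient descent Dai-Yuan type nonlinear conjugate gradient method for unconstrained optimization problems*, Nonlinear Dyn. **72** (2013), 101–112.

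[6] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, *On the nonconvergence of the DFP method*, arXiv:2608.21708, 2026.

[7] L. R. Lucambio Pérez and L. F. Prudente, *Nonlinear conjugate gradient methods for vector optimization*, SIAM J. Optim. **28** (2018), 2690–2720.

[8] L. R. Lucambio Pérez and L. F. Prudente, *On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization*, arXiv:2611.37617, 2026.

[9] J. W. Peng, T. Tan and J. C. Yao, *A sufficient descent Dai-Yuan type conjugate gradient method for multiobjective optimization problems*, J. Nonlinear Convex Anal. **25** (2024), 2975–2990.

[10] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in: Numerical Analysis, Lecture Notes in Math. 1066, Springer, Berlin, 1984, 122–141.

[11] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc. **36** (1934), 63–89.
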